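\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\EP}{\mathsf N}
\newcommand{\lmse}{\operatorname{lmse}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{Gaussian Two-Way Relay Channels with Strong Downlinks:\\ Restricted Sum Capacity for Unequal Uplinks, and a Gain from Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two full-duplex nodes with no direct link exchange messages through a relay over Gaussian channels. Ghasemi-Goojani and Behroozi approximated the sum capacity of this channel to within 0.334 bit using restricted encoders, that is, encoders that ignore their past outputs. We close the gap for restricted encoders on a set of channel parameters with nonempty interior. Suppose that the uplink signal-to-noise ratios (SNRs) satisfy $P_1P_2(P_1-P_2-1)>(1+P_2)^2$, and that the downlink SNRs exceed a finite threshold and have a ratio in an explicit interval containing one. Then compress-and-forward attains the restricted sum capacity, which lies strictly below the cut-set bound. The converse covers arbitrary codebooks and an arbitrary relay that knows them. We also give a new achievable region for encoders that use their past outputs. For equal and sufficiently large downlink SNRs, its sum rate exceeds that of every restricted code, both under the above uplink condition and when $P_1=P_2\ge8$. The thresholds are not computed explicitly.
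\end{abstract}

\section{Introduction}

In a two-way relay channel, each of two nodes has a message for the other, and a third node with no message of its own helps them. Our subject is the full-duplex Gaussian two-way relay channel (GTRC) in which the two nodes hear only the relay.

The study of two-way communication goes back to Shannon \cite{Sh}. A node may \emph{adapt} its signal to what it has received, or it may use a \emph{restricted} encoder that depends on its message alone. Han \cite{Han} showed that adaptation does not help on the Gaussian two-way channel without a relay. Cheng and Devroye \cite{CD} found other networks with this property.

A relay can amplify, decode or compress its observation \cite{RW,GTN}, or decode a sum of lattice codewords \cite{WNPS,NG}. These strategies have led to a series of approximations of the capacity region. The gap to the cut-set bound is at most 3 bits in \cite{AST}, and at most $\frac12$ bit per user with nested lattices \cite{NCL} or noisy network coding \cite{NNC}. By combining nested lattices with time sharing, Ghasemi-Goojani and Behroozi \cite{GB} obtained gaps of 0.2658 bit per user and 0.334 bit in sum rate. Scaled lattices \cite{ZG} and non-Gaussian inputs \cite{LFPNG} give further rate improvements. All these schemes use restricted encoders, and all these gaps are measured against the cut-set bound.

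We replace the approximation by an exact value for a class of channels. Let $P_1,P_2$ be the uplink SNRs, let $S_1,S_2$ be the downlink SNRs, and let $C(x)=\frac12\ln(1+x)$. Assume that
\begin{equation}
P_1P_2(P_1-P_2-1)>(1+P_2)^2, \label{asym}
\end{equation}
which holds, for example, if $P_2\ge1$ and $P_1\ge P_2+3$. Assume also that
\begin{equation}
\frac{1+P_2}{1+P_1}\,S_2\le S_1\le S_2 . \label{down}
\end{equation}
We prove that for all $S_2$ above a finite threshold depending on $(P_1,P_2)$, the restricted sum capacity is
\[
C\Big(\frac{P_1S_2}{1+P_1+S_2}\Big)+C\Big(\frac{P_2S_2}{1+P_1+S_2}\Big)
\]
(Theorem \ref{exact}). This is the known compress-and-forward rate, and our contribution is the converse. For arbitrary uplink SNRs and equal downlink SNRs tending to infinity, we prove a weaker, first-order converse (Theorem \ref{first}).

The model of \cite{GB} permits adaptation. For that model we give a new achievable region (Theorem \ref{adapt}). With equal and sufficiently strong downlinks, it contains rate pairs that no restricted code achieves, provided that \eqref{asym} holds or $P_1=P_2\ge8$ (Corollary \ref{sep}). The restriction in Theorem \ref{exact} therefore cannot be removed. We do not determine the adaptive capacity, and we do not lower the worst-case gap over all channel parameters.

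The closest earlier converses are those for the one-way relay channel in \cite{WBO,EGN}. As in those papers, we charge the relay for the rate it spends on describing noise. Lemma \ref{rate} plays, for arbitrary codebooks, the role that the strong entropy power inequality \cite{Cou} plays for Gaussian inputs. Its genie is chosen to be useless for Gaussian inputs, as in \cite{AV}. The use of Talagrand's inequality follows Polyanskiy and Wu \cite{PW}, and step (a) of Lemma \ref{good} is of the same kind as the corner-point bounds in \cite{PW,GN}. Changing variables in an entropy by a monotone map is an idea from transport proofs such as \cite{Ri}. The adaptive scheme uses one step of Schalkwijk--Kailath coding \cite{SK} and the fact that feedback helps against colored noise \cite{Bu}.

Section II gives the model and definitions. Section III presents the achievable schemes. Section IV proves the outer bounds and calculates the gap. Section V compares the bounds, and Section VI concludes.

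\section{Preliminaries: Channel Model and Entropy Deficits}

\subsection{Notations and Channel Model}

Logarithms are natural. In each channel use the relay and the two nodes receive
\[
Y=X_1+X_2+Z,\qquad Y_i=X_R+Z_i\quad(i=1,2).
\]
The noises are independent, white and Gaussian, with variances $1$, $N_1$ and $N_2$. The average powers of $X_1,X_2,X_R$ are at most $P_1,P_2,P_R$, and $S_i=P_R/N_i$. The model of \cite{GB} is the case $\{P_1,P_2\}=\{P/N_R,\,gP/N_R\}$. For every gain $g\ne1$ it satisfies \eqref{asym} once $P/N_R$ is large enough, with the stronger user labeled 1.

The messages are independent and uniform. The relay input is any function of the relay's past outputs. Each node decodes the other message from its own message and its outputs, and the average error probability must vanish. An adaptive encoder depends on its message and its past outputs. We write $C_\Sigma$ for the sum capacity with adaptive encoders and $C_\Sigma^{\rm r}$ for that with restricted encoders. We put $\rho_i=P_i/(1+P_i)$.

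\subsection{Definitions for the Outer Bound}\label{defs}

Here and in Section IV, $X_1$ and $X_2$ are independent, finitely valued, centered vectors in $\mathbb R^n$ with $\E|X_i|^2=nP_i$. We write $X=(X_1,X_2)$, $X_+=X_1+X_2$ and $Y=X_++Z$, where $Z$ is standard Gaussian and independent of $X$. The variable $T$ satisfies the Markov chain $X-Y-T$ and $I(Y;T)<\infty$.

Entropies, mutual informations, divergences and squared Wasserstein distances $\mathcal W_2^2$ are divided by $n$. We use the inner product $\langle A,B\rangle=\frac1n\E[A\cdot B]$ and its norm $\|\cdot\|$. The entropy power is $\EP(A|F)=e^{2h(A|F)}/(2\pi e)$. We write $\mmse(A|F)=\|A-\E[A|F]\|^2$. The quantity $\lmse(A|F)$ is the squared distance from $A$ to the span, with scalar coefficients, of the vectors in $F$. Thus $\EP\le\mmse\le\lmse$.

The letters $N,N',\dots$ denote standard Gaussian vectors that are independent of each other and of $(X,Z,T)$. Positive constants $K$ and $c$ may change from line to line. \emph{They never depend on $n$, on the law of $X$, or on $T$.}

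\begin{defn}[Forms and observations]
A \emph{form} is a scalar linear combination of $X_1,X_2,Z,N,N',\dots$. An \emph{observation} is a tuple of forms $O=HX+\text{noise}$ whose noise covariance $\Gamma$ is nonsingular. Its \emph{precision} is the $2\times2$ matrix $Q(O)=H^\top\Gamma^{-1}H$. Small matrices act blockwise on tuples of vectors.
\end{defn}

We put $E_1=\diag(1,0)$, $E_2=\diag(0,1)$ and $Q_0=Q(Y)=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. Any family of forms is independent of $T$ given $Y$. The \emph{Gaussian model}, marked by a superscript $G$, replaces $X_i$ by $\mathcal N(0,P_iI_n)$. It preserves all inner products of forms.

\begin{defn}[Deficit]
The deficit of an observation is
\[
\delta(O)=h^G(O)-h(O)=I^G(X;O)-I(X;O)=\KL(P_O\|P_O^G).
\]
\end{defn}

The deficit depends only on $Q=Q(O)$, so we also write $\delta(Q)$. By data processing it is nondecreasing in the semidefinite order. For $s\ge1$ let
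\[
\Delta_i(s)=\delta(E_i/s)=C(P_i/s)-I(X_i;X_i+\sqrt s\,N),\qquad \Delta(s)=\Delta_1(s)+\Delta_2(s).
\]
These are nonincreasing in $s$, and $\Delta(s)\le C(P_1)+C(P_2)$.

\begin{defn}[Good precision]
For $s>1$, a matrix $Q\succeq0$ is \emph{$s$-good} if there are $\mu,K>0$ such that $\delta(Q+\mu I)\le K\Delta(s)$ for all $n$ and all input laws.
\end{defn}

An $s$-good matrix stays good if $s>1$ is decreased, if the matrix is decreased, or if it is perturbed slightly. The constant $K$ is uniform under small perturbations.

\begin{defn}[Nonlinear part]
For a form $L$, let $e_O(L)$ be $\E[L|O]$ minus the orthogonal projection of $L$ on the span of $O$.
\end{defn}

We have $\|e_O(L)\|^2=\lmse(L|O)-\mmse(L|O)$. Let $O'=L+N/\sqrt\mu$ with $N$ new, and let $a=\lmse(O'|O)$. Then $\delta(O,O')-\delta(O)\ge\frac12\ln\frac{a}{a-\|e_O(L)\|^2}$. Hence
\begin{equation}
\|e_O(L)\|^2\le2(\|L\|^2+1/\mu)\,\delta(O,O'). \label{nonlin}
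\end{equation}

We use the following published facts.

\emph{Derivatives \cite{PV,PP}.} Let $\xi=(\xi_i)$ have finite second moments. Observe it in independent Gaussian noise with precision $Q(z)$, possibly together with side information. The derivative in $z$ of the (conditional) mutual information is
\begin{equation}
\tfrac12\textstyle\sum_{i,j}Q'_{ij}\langle\xi_i-\hat\xi_i,\xi_j-\hat\xi_j\rangle , \label{immse}
\end{equation}
where $\hat\xi$ is the conditional mean. For $\xi=X$, without side information and with posterior covariance $\Sigma$, the second derivative is $\frac1{2n}\E\tr(Q''\Sigma-Q'\Sigma Q'\Sigma)$. Formula \eqref{immse} gives
\begin{equation}
\frac{d}{dx}\ln\EP(A|F,\sqrt xA+N)=-\mmse(A|F,\sqrt xA+N),\qquad \frac{d}{dx}\frac1{\EP(A|F,\sqrt xA+N)}\ge1. \label{ode}
\end{equation}

\emph{Talagrand's inequality \cite{Ta}.} If $\gamma=\mathcal N(a,\sigma^2I)$, then $\mathcal W_2^2(\nu,\gamma)\le2\sigma^2\KL(\nu\|\gamma)$ for every law $\nu$.

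\section{Achievable Schemes}

\subsection{Relay Strategies}

\subsubsection{Scheme 1: Compress-and-forward}
Apply noisy network coding \cite[Theorem 2]{NNC} with Gaussian inputs, quantization noise of variance $D$ at the relay, and no quantization at the two nodes. The encoders are then restricted, and the rates
\begin{equation}
R_i\le\min\Big\{C\Big(\frac{P_i}{1+D}\Big),\ C(S_{3-i})-C\Big(\frac1D\Big)\Big\},\qquad i=1,2, \label{cf}
\end{equation}
are achievable.

\subsubsection{Scheme 2: Correlated quantization with feedback}
This scheme uses two blocks and parameters $D>0$ and $\kappa\ge0$. We describe one coordinate, and mark the second block by primes. For now, assume that the relay can add independent $\mathcal N(0,D)$ noise to a sequence and deliver the result to both nodes. All codebooks are i.i.d.\ Gaussian.

\emph{First block.} Node 1 sends a codeword $X_1$ that carries its whole message. Node 2 sends a codeword $X_2$ of rate below $C(P_2/(1+D))$. The relay delivers $\hat Y=Y+\nu$, where $\nu\sim\mathcal N(0,D)$. Node 1 decodes $X_2$. Both nodes now know $J=\hat Y-X_2=X_1+Z+\nu$.

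\emph{Second block.} Node 1 sends the scaled estimation error
\[
X_1'=\sqrt{\frac{1+P_1+D}{1+D}}\;\Xi,\qquad \Xi=X_1-\frac{P_1}{1+P_1+D}J,
\]
which has variance $P_1$. Node 2 sends a new codeword $X_2'$. The relay knows $\nu$, and delivers $\hat Y'=(Y'-\kappa\nu)+\nu'$, where $\nu'\sim\mathcal N(0,D)$.

\emph{Decoding.} Write $\nu=\frac{D}{1+D}(J-X_1)+\nu^\perp$. Here $\nu^\perp$ has variance $D/(1+D)$ and is independent of $(X_1,X_2,J)$. Up to a known multiple of $J$,
\[
\hat Y'=\Big(X_1'+\frac{\kappa D}{1+D}\Xi\Big)+X_2'+(Z'+\nu'-\kappa\nu^\perp).
\]
The three terms are independent of each other and of $J$. The first and third have variances
\[
P_\kappa=P_1\Big(1+\frac{\kappa D}{\sqrt{(1+D)(1+P_1+D)}}\Big)^2,\qquad N_\kappa=1+D+\frac{\kappa^2D}{1+D}.
\]
Node 1 removes the first term and decodes $X_2'$ at any rate below $C(P_2/N_\kappa)$. Node 2 removes $X_2'$. It then sees a memoryless channel with input $X_1$, output $(J,\hat Y'-X_2')$ and mutual information $C(P_1/(1+D))+C(P_\kappa/N_\kappa)$.

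\subsection{Broadcast Phase}

We now justify the assumption made in Scheme 2. Let $(A,F_1,F_2)$ be i.i.d.\ over time and jointly Gaussian. The relay knows $A$, node $i$ knows $F_i$, and $\hat A$ is $A$ plus independent $\mathcal N(0,D)$ noise.

Apply the strong functional representation lemma \cite{LE} to sub-blocks of length $\ell$. It gives a variable $\Omega$, independent of the sources, and a function of $(A^\ell,\Omega)$ that has exactly the conditional law of $\hat A^\ell$. Moreover $H(\hat A^\ell|\Omega)\le\ell I(A;\hat A)+O(\ln\ell)$. Since $I(F_i^\ell;\hat A^\ell|\Omega)\ge\ell I(F_i;\hat A)$, we get
\[
H(\hat A^\ell|\Omega,F_i^\ell)\le\ell I(A;\hat A|F_i)+O(\ln\ell).
\]
Treat $\Omega$ as common randomness. The relay bins many sub-blocks at random, as in Slepian--Wolf coding, and sends the bin index as a common message. Both nodes recover $\hat A$ with vanishing error probability if
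\[
I(A;\hat A|F_i)=\tfrac12\ln\big(\operatorname{Var}(\hat A|F_i)/D\big)<C(\min\{S_1,S_2\}),\qquad i=1,2.
\]

\begin{thm}\label{adapt}
Let $D>0$ and $\kappa\ge0$ satisfy $\max\{P_\kappa,P_2\}+N_\kappa<D(1+\min\{S_1,S_2\})$. With adaptive encoders, the following rates are achievable:
\[
R_1\le\frac12C\Big(\frac{P_1}{1+D}\Big)+\frac12C\Big(\frac{P_\kappa}{N_\kappa}\Big),\qquad
R_2\le\frac12C\Big(\frac{P_2}{1+D}\Big)+\frac12C\Big(\frac{P_2}{N_\kappa}\Big).
\]
\end{thm}

\begin{IEEEproof}
Consider first the system in which every decision is replaced by the true value. Averaged over the codebooks, its signals are i.i.d.\ Gaussian with the law described above. The conditional variances of $\hat Y$ at the two nodes are $P_i+1+D$, and those of $\hat Y'$ are $P_\kappa+N_\kappa$ and $P_2+N_\kappa$. All are below $D(1+\min\{S_1,S_2\})$, so every decision is correct with probability tending to one. The actual system agrees with this one until its first error.

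The relay broadcasts each block during the next block. Interleaving two sessions keeps the uplink busy, and the one extra block at the end costs no rate in the limit. To meet the power constraints, use slightly smaller powers and replace any block that violates its constraint by zero. Finally, fix a good realization of the codebooks and the common randomness.
\end{IEEEproof}

\section{Outer Bound}

We work in the setting of Section \ref{defs}. The variable $T$ will be the whole sequence received by node 2.

The proof has three parts. First, if the deficit $\Delta$ is small, the relay's observation remains nearly Gaussian even when it is improved slightly. Second, the resolution of $T$ then limits the rates as it would for Gaussian inputs. Third, a finer resolution costs downlink rate. The errors due to non-Gaussian inputs are \emph{linear} in $\Delta$. They are absorbed by the rate that the deficit itself costs, and this makes the final bound exact.

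\subsection{The Relay's Observation Is Nearly Gaussian}

\begin{lem}\label{good}
If $0\le q<\rho_2$, then $Q_0+qE_1$ is $s$-good for some $s>1$. The same holds for $Q_0+qE_2$ if $0\le q<\rho_1$.
\end{lem}

\begin{IEEEproof}
Call $Q$ \emph{controlled} if $\delta(Q)\le K\Delta(s)$ for some constants $K$ and $s>1$. For an observation $O$ of precision $Q(z)$, put $e_i=e_O(X_i)$. By \eqref{immse},
\begin{equation}
\frac{d\delta}{dz}=\frac12\sum_{i,j}Q'_{ij}\langle e_i,e_j\rangle. \label{dd}
\end{equation}

\emph{(a) A first controlled set.} Let $\phi(Q)=Q_{11}-Q_{12}^2/(Q_{22}+1/P_2)$. We claim that $Q\succ0$ is controlled if $Q_{22}<1$ and $\phi(Q)<1$. The same then holds with the users exchanged.

The gradient of $\phi$ is $(1,a)^\top(1,a)$, where $a=-Q_{12}/(Q_{22}+1/P_2)$. In particular $\phi$ is monotone. Choose $s>1$ with $Q_{22}<1/s$ and $\phi(Q)<1/s$. Set
\[
Q(z)=zQ+\big[(1-z)/s+z\phi(Q)-\phi(zQ)\big]E_1,\qquad0\le z\le1 .
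\]
The bracket is nonnegative. The path runs from $E_1/s$ to $Q$, and $\phi(Q(z))$ has the constant negative derivative $\phi(Q)-1/s$.

Given $X_1$, the observation $O$ reduces to an observation $O_2$ of $X_2$ alone, with precision $zQ_{22}$. Put $e'=e_{O_2}(X_2)$. By \eqref{nonlin}, $\|e'\|^2\le K\Delta_2(s)$. By independence of the inputs, $\E[X_2|X_1,O]$ equals $aX_1+e'$ plus a linear function of $O$, with $a$ evaluated at $Q(z)$. The same identity holds in the Gaussian model with $e'=0$. Conditioning on $O$ therefore gives $e_2=ae_1+\E[e'|O]$. Now \eqref{dd} yields
\[
2\frac{d\delta}{dz}\le-\big(1/s-\phi(Q)\big)\|e_1\|^2+K\|e_1\|\,\|e'\|+K\|e'\|^2\le K\Delta_2(s).
\]
Since $\delta(Q(0))=\Delta_1(s)$, the claim follows.

\emph{(b) A convexity criterion.} Let $G=(\diag(P_1,P_2)^{-1}+Q)^{-1}$. We claim that $\delta$ is convex along every positive definite path that satisfies
\begin{equation}
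Q''\succeq Q'(2G+Q^{-1})Q'. \label{adm}
\end{equation}
Such a path is controlled whenever its endpoints are.

Use the observation $\vartheta=QX+Q^{1/2}(N,N')\in\mathbb R^{2n}$, with density $\pi$ and posterior covariance $\Sigma$. The field $e(\vartheta)=\E[X|\vartheta]-G\vartheta$ has Jacobian $A=\Sigma-G$. Also $-\nabla^2\ln\pi=Q^{-1}-\Sigma$. For every symmetric $2\times2$ matrix $M$, the matching of second moments gives $\E\tr(MA)=-\E[e^\top Me]$. The formula for the second derivative thus becomes
\[
2n\,\delta''=\E\big[e^\top(Q''-2Q'GQ')e\big]+\E\tr(Q'AQ'A).
\]
Put $\zeta=Q'e$. Two integrations by parts give the Bochner identity
\[
\E(\operatorname{div}\zeta+\zeta\cdot\nabla\ln\pi)^2=\E\tr(Q'AQ'A)+\E\big[\zeta^\top(Q^{-1}-\Sigma)\zeta\big].
\]
There are no boundary terms, because $X$ is finitely valued, so $\zeta$ has bounded derivatives and $\pi$ has Gaussian tails. The left side is nonnegative and $\Sigma\succeq0$. Hence $\E\tr(Q'AQ'A)\ge-\E[e^\top Q'Q^{-1}Q'e]$, which proves the claim.

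\emph{(c) Passing beyond $Q_0$.} In the basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$ we have $Q_0=\diag(2,0)$. In this basis take
\[
Q(z)=\begin{pmatrix}2+\epsilon(\frac14+\frac52z^2)&2\epsilon z\\2\epsilon z&\epsilon+\epsilon^{3/2}z^2\end{pmatrix},\qquad|z|\le1 .
\]
As $\epsilon\to0$, the lower right entry of $2G+Q^{-1}$ is $(1+o(1))/\epsilon$ and the other entries are bounded, uniformly in $z$. The second column of $Q'$ is $\epsilon w$, where $w=(2,2\sqrt\epsilon z)^\top$, and $ww^\top\preceq\diag(\frac92,36\epsilon)$. For small $\epsilon$ it follows that
\[
Q'(2G+Q^{-1})Q'\preceq(1+o(1))\,\epsilon\diag(\tfrac92,36\epsilon)+O(\epsilon^2)I\preceq\diag(5\epsilon,2\epsilon^{3/2})=Q''.
\]
In the original basis, $Q(1)_{22}=1-\epsilon/8+o(\epsilon)$ and $\phi(Q(1))\to1-\rho_2$. So $Q(1)$ is controlled by (a). So is $Q(-1)$, with the users exchanged. By (b), $Q(0)$ is controlled. Therefore $Q_0+\epsilon_0I$ is controlled for all small $\epsilon_0>0$, which settles $q=0$.

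\emph{(d) Positive $q$.} Choose $q_a=\epsilon_0/2<q<q_b<\rho_2$. Choose $\Lambda$ so that $2G+Q^{-1}\preceq\Lambda I$ near the segment $\{Q_0+yE_1:q_a\le y\le q_b\}$. Let $\chi(z)$ run from $q_a$ to $q_b$ on $[0,1]$ with $e^{-2\Lambda\chi}$ affine, so that $\chi''=2\Lambda\chi'^2$. Define $z_*<1$ by $\chi(z_*)=q$, and put $\omega=(1-z_*)^2/2$. Consider
\[
Q(z)=Q_0+\chi(z)E_1+\mu\big((1-z)^2-\omega\big)I .
\]
For small $\mu>0$ we have $\Lambda Q'^2\preceq2\Lambda\chi'^2E_1+8\Lambda\mu^2I\preceq Q''$, so \eqref{adm} holds. The endpoint $Q(0)$ is controlled by (c), and $Q(1)$ by (a). Hence $Q(z_*)=Q_0+qE_1+\mu\omega I$ is controlled. The statement for $E_2$ follows by symmetry.
\end{IEEEproof}

\subsection{Rate in Terms of Resolution}

Fix $p>0$ and define
\[
W=Z+N/\sqrt p,\qquad V=V_p=X_++\frac p{1+p}W,\qquad v=\frac1{1+p}.
\]
Then $Y-V$ is Gaussian with variance $v$ and is independent of $(X,W)$. A \emph{side observation} $F$ is a tuple of forms in $X_1$, $X_2$, $W$ and new noises. It satisfies $F-V-Y-T$. We write
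\[
k(F)=\EP(Y|F,T),\quad m(F)=\mmse(Y|F,T),\quad r(F)=\frac{m(F)}{k(F)},\quad q(F)=\frac1{\lmse(Y|F)} .
\]
Note that $r(F)\ge1$, $q(V)=1/v$ and $0<k(V)\le k(F)\le\|Y\|^2$. A tilde denotes a residual: $\tilde A=A-\E[A|F,T]$.

Put $f=\E[V|F,Y]$, $\sigma^2=\lmse(V|F,Y)$, $\alpha=\sigma^2/v$ and $e=e_{(F,Y)}(V)$. The coefficient of $Y$ in the projection of $V$ on $(F,Y)$ is $\alpha$, so $\tilde f=\alpha\tilde Y+\tilde e$. Given $X$, all forms are Gaussian. Hence $\operatorname{Cov}(V|X,F,Y)=\beta\sigma^2I$ for a number $\beta\in[0,1]$. We will twice use the identity
\begin{equation}
\|A-tA'\|^2=(1-t)\|A\|^2-t(1-t)\|A'\|^2+t\|A-A'\|^2. \label{hil}
\end{equation}

\begin{lem}\label{map}
Suppose that $\beta>0$ and $\delta(F,Y,V+N_*/\sqrt\mu)\le\delta_0$, where $N_*$ is a new noise. Write $k=k(F)$ and $m=m(F)$. Then for $\gamma\in\{0,\beta/2\}$,
\[
\|\tilde f\|^2/\alpha^2\ge k+\gamma(m-k)-K\delta_0\big(k\ln(3/\beta)+\gamma\big).
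\]
The constant $K$ depends only on $P_1,P_2,p,\mu$ and a positive lower bound for $\sigma^2$.
\end{lem}

\begin{IEEEproof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\operatorname{Cov}(V|F,Y)/\sigma^2$. They are at least $\beta$ by the law of total covariance. A bar denotes the expectation of the average over these eigenvalues. By \eqref{nonlin},
\[
0\le1-\overline\lambda=\|e\|^2/\sigma^2\le K\delta_0.
\]
The Gaussian bound on entropy gives
\[
\tfrac12\overline{\ln(1+\mu\sigma^2\lambda)}\ge I(V;V+N_*/\sqrt\mu\,|F,Y)\ge C(\mu\sigma^2)-\delta_0 .
\]
Let $\psi(z)=z-\ln(1+z)$ and $\omega=\mu\sigma^2/(1+\mu\sigma^2)$. Since $\overline\lambda\le1$, the last display implies $\overline{\psi(\omega(\lambda-1))}\le2\delta_0$. We have $\psi(z)\ge\frac14\min(z^2,|z|)$ for $z>-1$, and $\psi(z)\le K\ln(3/\beta)\min(z^2,|z|)$ for $1+z\ge\beta/2$. Taking $z=(\lambda-1)/(1-\gamma)$ in the second bound, we obtain
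\[
\overline{\ln\frac{\lambda-\gamma}{1-\gamma}}=\overline z-\overline{\psi(z)}\ge-K\delta_0\ln(3/\beta).
\]

For fixed $F$, the Jacobian of $f$ in $Y$ is $\operatorname{Cov}(V|F,Y)/v$. Thus $y\mapsto f/\alpha-\gamma y$ has a symmetric Jacobian with eigenvalues $\lambda_j-\gamma\ge\beta/2$. This map is strongly monotone and hence a diffeomorphism. Changing variables in the entropy given $(F,T)$ yields
\[
\|\tilde f/\alpha-\gamma\tilde Y\|^2\ge\EP(f/\alpha-\gamma Y|F,T)\ge(1-\gamma)^2k\big(1-K\delta_0\ln(3/\beta)\big).
\]
By \eqref{hil}, the left side equals $(1-\gamma)\|\tilde f\|^2/\alpha^2-\gamma(1-\gamma)m+\gamma\|\tilde e\|^2/\alpha^2$. Since $\|\tilde e\|^2\le\|e\|^2\le K\delta_0$, the lemma follows.
\end{IEEEproof}

We now introduce the genie. For small $d>0$, let
\[
U=X_1+(1+d)W,
\]
and let $B=X_2+aU$ be the projection of $Y$ on the span of $(X_2,U)$. At $d=0$ we have $a=(1+P_1)/(1+P_1+1/p)<1$ and $B-aY=(1-a)X_2+aN/\sqrt p$. Hence, at $d=0$,
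\begin{equation}
Q(B,Y)=Q^{(p)}:=Q_0+\frac{E_2}{p(1+P_1)^2},\qquad q(B)=p+\frac1{1+P_1}. \label{Qp}
\end{equation}
Let $B_0$ be the positive multiple of $B$ that can be written as $p'V+B^\perp$ with $B^\perp\perp V$ and $\|B^\perp\|^2=p'$. It exists because $\langle B,V\rangle>0$ and $B$ is not a multiple of $V$. Its coefficients are continuous at $d=0$. Define
\begin{equation}
B_\tau=B_0+\tau V+\sqrt\tau\,N'. \label{Bt}
\end{equation}
In the Gaussian model, $B_\tau$ observes $V$ with precision $p'+\tau$.

\begin{lem}\label{rate}
Let $Q^{(p)}$ be $s$-good, and let $\epsilon>0$. For every sufficiently small $\eta>0$ there are $c,d_0>0$ with the following property. If $0<d\le d_0$ and
\begin{equation}
1/k(V)\le1+p+1/d, \label{res}
\end{equation}
then for some $\tau\in[\eta/2,\eta]$,
\[
I(X_1;T|X_2)\le C\Big(\frac{P_1}{1+d}\Big)-\Delta_1\big((1+d)^2(1+1/p)\big)+\epsilon\Delta(s)-c\,d\,\big(r(B_\tau)-1\big).
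\]
The same holds with the users exchanged.
\end{lem}

\begin{IEEEproof}
Write $\Delta=\Delta(s)$, and put
\[
k^*(F)=\frac1{q(F)+1/d},\qquad\Phi(F)=\frac1{k(F)}-q(F).
\]
Take $d\le v$. Then $d/2\le k^*(F)\le d$ for every side observation. By \eqref{res}, $k(F)\ge k(V)\ge k^*(V)\ge d/2$. No constant below depends on $d$. Constants that depend on $\eta$ carry it as a subscript.

\emph{Step 0: Reduction to $\Phi$.} Since $(X,W)-V-Y-T$,
\begin{align*}
I(X_1;T|X_2)&\le I(X_1;U)+I(X_1;T|U,X_2)\\
&\le I(X_1;U)+I(V;T)-I(B;T)\\
&=I(X_1;U)+I(V;Y|B)-I(V;Y|B,T)\\
&\le I(X_1;U)+\frac12\ln\frac{q(V)}{q(B)}-\frac12\ln\frac{k(B)}{k(V)} .
\end{align*}
Consider the Gaussian model in which $T$ is $Y$ plus independent noise of variance $d$. There $k=k^*$, and all these inequalities are equalities. Indeed, the coefficient $1+d$ makes $X_1$ and $U$ uncorrelated given $(X_2,T)$, and $B$ is the projection of $T$ on $(X_2,U)$. Subtracting the Gaussian identity gives
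\[
I(X_1;T|X_2)\le C\Big(\frac{P_1}{1+d}\Big)-\Delta_1\big((1+d)^2(1+1/p)\big)-\frac12\Big[\ln\frac{k(B)}{k(V)}-\ln\frac{k^*(B)}{k^*(V)}\Big].
\]
Let $y=1/k(V)-1/k(B)\ge0$. Then $\ln(k(B)/k(V))=-\ln(1-yk(V))\ge-\ln(1-yk^*(V))$. The last expression is convex in $y$. Its tangent at $q(V)-q(B)$ shows that the square bracket is at least $k^*(B)(\Phi(V)-\Phi(B))$. It therefore suffices to prove
\begin{equation}
\Phi(V)-\Phi(B)\ge c_\eta\big(r(B_\tau)-1\big)-\frac{K\eta}{d}\Delta-K_\eta\Delta\ln\frac3d . \label{goal}
\end{equation}
The coefficient of $\Delta$ in the rate bound is then at most $K\eta+K_\eta d\ln(3/d)$. This is below $\epsilon$ if first $\eta$ and then $d_0$ is chosen small.

We pass from $B$ to $V$ through $B_\tau$ and $F_u=(B_\eta,\sqrt uV+N'')$, where $0<\tau,u\le\eta$. By \eqref{Qp} and continuity, we can fix $\mu>0$ so that $Q(B,Y,\sqrt{3\mu}V+N_*)$ is $s$-good, uniformly for small $d$. Take $\eta\le\min(\mu,1)$. Then Lemma \ref{map} applies to each $B_\tau$ and $F_u$ with $\delta_0=K\Delta$ and with $\sigma^2$ bounded below. By \eqref{nonlin}, the nonlinear parts of $V$, $X_1$ and $X_2$ given $(B_\tau,Y)$ or $(F_u,Y)$ have squared norms at most $K\Delta$.

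\emph{Step 1: From $B$ to $B_\eta$.} Let $\xi=(B_0,V)$. Then
\[
I(B_\tau;Y|T)=I(\xi;B_\tau|T)-I(\xi;B_\tau|Y),
\]
and $B_\tau$ observes $\xi$ with precision $\left(\begin{smallmatrix}1/\tau&1\\1&\tau\end{smallmatrix}\right)$. Apply \eqref{immse}, with $F=B_\tau$ and $b=\E[B_0|B_\tau,Y]$. We get
\[
2\frac{d}{d\tau}I(B_\tau;Y|T)=\|\tilde f\|^2-\|\tilde b\|^2/\tau^2 .
\]
The projection of $B_0$ on $(B_\tau,Y)$ is $p'B_\tau/(p'+\tau)$, which is a function of $B_\tau$. Hence $\|\tilde b\|\le\|e_{(B_\tau,Y)}(B_0)\|$.

Let $G_\tau=B_\tau-\E[B_\tau|X,Y]$. It equals $a_\tau N+\sqrt\tau N'$, where $a_\tau$ is bounded above and away from zero. We have $\E[\sqrt\tau N'|X,Y,B_\tau]=\tau G_\tau/\|G_\tau\|^2$. By \eqref{Bt},
\[
e_{(B_\tau,Y)}(B_0)=-\tau\,e_{(B_\tau,Y)}\big(V+G_\tau/\|G_\tau\|^2\big).
\]
The form $G_\tau$ is a combination of $B_\tau,Y,X_1,X_2$ with bounded coefficients. Therefore $\|\tilde b\|^2\le K\tau^2\Delta$.

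Given $(X,Y,B_\tau)$, the noise $N$ has variance $\tau/\|G_\tau\|^2$, so $\beta\ge c\tau$. A direct calculation gives $dq(B_\tau)/d\tau=\alpha^2$. Lemma \ref{map} with $\gamma=\beta/2$ now yields
\[
\frac{d}{d\tau}\Phi(B_\tau)=\frac{\|\tilde f\|^2-\|\tilde b\|^2/\tau^2}{k(B_\tau)}-\alpha^2\ge c\tau\big(r(B_\tau)-1\big)-K\Delta\Big(\ln\frac3\tau+\frac1d\Big).
\]
Lower semicontinuity of mutual information gives $\liminf_{\tau\to0}\Phi(B_\tau)\ge\Phi(B)$. Integrate over $(0,\eta]$, and choose $\tau\in[\eta/2,\eta]$ where $r(B_\tau)$ is at most its mean on that interval. This gives
\begin{equation}
\Phi(B_\eta)-\Phi(B)\ge c_\eta\big(r(B_\tau)-1\big)-K\eta\Delta/d-K\Delta. \label{s1}
\end{equation}

\emph{Step 2: From $B_\eta$ to $F_u$.} For $F=F_u$ we have $\beta\ge c_\eta$. In the same way, \eqref{immse} gives $d\Phi(F_u)/du=\|\tilde f\|^2/k(F_u)-\alpha^2$. Lemma \ref{map} with $\gamma=0$ then gives
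\begin{equation}
\Phi(F_u)-\Phi(B_\eta)\ge-K_\eta\Delta,\qquad0<u\le\eta. \label{s2}
\end{equation}

\emph{Step 3: From $F_u$ to $V$.} Fix $F=F_u$, and put $g=q(V)-q(F)=\alpha^2/\sigma^2$. Replace $T$ by $T_x=(T,Y_x)$, where $Y_x=\sqrt x\,Y+N'''$. We still have $(X,F,V)-Y-T_x$. Let $k_x,m_x$ be the entropy power and mean square error of $Y$ given $(F,T_x)$, and let $k'_x,m'_x$ be those given $(F,V,T_x)$. Tildes now refer to $(F,T_x)$. By \eqref{ode}, $k_x\le k_0/(1+xk_0)$.

Put $t=gk_x/(1+gk_x)$. We have $\tilde V=(V-f)+\tilde f$. The first term has squared norm at most $\sigma^2$ and is orthogonal to all functions of $(F,Y,T_x)$. Hence
\[
m_x'\le\|\tilde Y-t\tilde V/\alpha\|^2\le\|\tilde Y-t\tilde f/\alpha\|^2+t^2/g .
\]
Use \eqref{hil}, the identity $t^2/g=t(1-t)k_x$, and Lemma \ref{map} with $\gamma=0$. The result is
\[
m_x-m'_x\ge t\,m_x-K_\eta k_x\big(k_x\Delta+\|\tilde e\|^2\big).
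\]
By \eqref{ode}, the derivative of $\ln(k_x/k_x')\ge0$ is $-(m_x-m_x')$, and the derivative of $\ln(1+gk_x)$ is $-tm_x$. Integrating over $x>0$ gives
\[
\ln\frac{k_0}{k(V)}\ge\ln(1+gk_0)-K_\eta\int_0^\infty k_x\big(k_x\Delta+\|\tilde e\|^2\big)\,dx .
\]
Exponentiate, use $e^{-z}\ge1-z$, and divide by $k_0$. Since $\int k_x^2\,dx\le k_0$ and $d/2\le k_0\le\|Y\|^2$, we obtain
\begin{equation}
\Phi(V)-\Phi(F_u)\ge-K_\eta\Delta-K_\eta\int_0^\infty\frac{\|\tilde e\|^2}{1+xd/2}\,dx. \label{s3}
\end{equation}

It remains to bound $\|\tilde e\|^2$ on average over $u$. Consider estimating $V$ from $B_\eta$ and an observation of $V$ in independent noise with precision $y$. Let $L(y)$ be the linear mean square error, and let $L(y)^2j(y)$ be the squared norm of the nonlinear part. For this purpose $(F_u,Y)$ corresponds to $y_+=u+1/v$. The pair $(F_u,Y_x)$ corresponds to $y_-=y_+-h_x$, where $h_x=1/(v(1+xv))$. Denote the two nonlinear parts by $e_+=e$ and $e_-$, and put $\omega=L(y_+)/L(y_-)$.

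The finer linear estimation error is $\omega$ times the coarser one plus independent noise. Hence $\langle e_+,e_-\rangle=\omega\|e_-\|^2$. Since $e_-$ is a function of $(F_u,T_x)$,
\[
\|\tilde e\|^2\le\|e_+-\omega e_-\|^2=L(y_+)^2\big(j(y_+)-j(y_-)\big).
\]
The same identity, applied to any two precisions, shows that $j$ is nondecreasing. Therefore
\[
\int_0^\eta\|\tilde e\|^2\,du\le v^2h_x\,j(\eta+1/v)\le\frac{K\Delta}{1+x}.
\]
So the average over $u$ of the right side of \eqref{s3} is at least $-K_\eta\Delta\ln(3/d)$. Adding \eqref{s1} and \eqref{s2} proves \eqref{goal}.
\end{IEEEproof}

\subsection{Downlink Cost of Resolution}

Next we bound $I(Y;T|X)$, the rate spent on noise, from below. This is the only step that uses \eqref{asym}. The condition provides an observation of the inputs alone that estimates $Y$ better than $B$ does.

Let $A=X_1+N_A/\sqrt{q_A}$, with $N_A$ a new noise. As $q_A\uparrow\rho_2$,
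\[
\lmse(Y|A)\to1+P_2+\frac{P_1(1+P_2)}{1+P_2+P_1P_2}.
\]
Condition \eqref{asym} says exactly that this limit is less than $P_1$. On the other hand, $(p_1+1/(1+P_1))^{-1}\to P_1$ as $p_1\downarrow1/(P_1(1+P_1))$. We can thus fix $0<q_A<\rho_2$ and $p_1>1/(P_1(1+P_1))$ with
\begin{equation}
\lmse(Y|A)<\big(p_1+1/(1+P_1)\big)^{-1}. \label{margin}
\end{equation}
By Lemma \ref{good}, we can fix $s>1$ such that $Q^{(p_1)}$ and $Q_0+q_AE_1$ are $s$-good. Finally, fix $p_0\ge p_1$ so large that
\begin{equation}
1+\frac1{p_0}<s,\qquad\frac1{p_0(1+P_2)^2}\le q_A,\qquad\Big(1+\frac1{p_0}\Big)Q_0+q_AE_1\ \text{is $s$-good}. \label{p0}
\end{equation}
The last matrix is $Q(A,V_{p_0},Y)$.

\begin{lem}\label{cost}
Let $B_\tau$ be defined by \eqref{Bt} with $p=p_1$, and let $V=V_{p_0}$. There is a constant $K$ such that, for all sufficiently small $d$ and $\tau$,
\[
I(Y;T|X)\ge\frac12\ln\Big(\frac1{k(V)}-p_0\Big)-K\,k(V)\big(r(B_\tau)-1\big)-K\Delta(s).
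\]
\end{lem}

\begin{IEEEproof}
Write $\Delta=\Delta(s)$ and $r=r(B_\tau)$. Let $W$ be the noisy version of $Z$ that defines $V$, built from a new noise. We construct a copy of $B_\tau$ that is almost independent of $Y$ given $X$.

The form $B_\tau$ is a linear function of $(X,Y)$ plus the independent noise $G_\tau$. Splitting this noise, write $B_\tau=B^\circ+\sigma_0N_0$. By \eqref{Qp}, \eqref{margin} and continuity, we can fix $\sigma_0>0$ so that $Q(B^\circ,Y)$ is $s$-good and $\lmse(Y|B^\circ)>\lmse(Y|A)$, uniformly for small $d$ and $\tau$. Add independent noise to $A$ and rescale, to obtain $A^\circ$ with $\|A^\circ\|=\|B^\circ\|$ and $\langle A^\circ,Y\rangle=\langle B^\circ,Y\rangle$.

In the Gaussian model, $A^\circ$ and $B^\circ$ have the same conditional law given $Y$. Each true conditional law has average divergence at most $K\Delta$ from it. Couple the two true laws optimally for each value of $Y$. By Talagrand's inequality, this produces a vector $\bar B$, drawn from a kernel with input $(A^\circ,Y)$, such that
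\[
(\bar B,Y)\overset{\rm law}=(B^\circ,Y),\qquad\|\bar B-A^\circ\|^2\le K\Delta .
\]
Put $B^*=\bar B+\sigma_0N_0'$, with $N_0'$ new. Then $(X,W,A^\circ,B^*)-Y-T$, and $(B^*,Y,T)$ has the law of $(B_\tau,Y,T)$.

We need two properties of $B^*$. First, $A^\circ$ is independent of $Y$ given $X$, so
\begin{equation}
I(B^*;Y|X)\le I(B^*;Y|X,A^\circ)\le h(B^*-A^\circ)-h(\sigma_0N_0')\le K\Delta. \label{leak}
\end{equation}
Second, $\delta(A^\circ,V,Y)\le K\Delta$ by \eqref{p0}. Talagrand's inequality and the triangle inequality give
\[
\E\,\mathcal W_2^2\big(P_{\bar B|V,Y},P^G_{A^\circ|V,Y}\big)\le K\Delta.
\]
By convexity of divergence, two laws convolved with $\mathcal N(0,\sigma_0^2I)$ have divergence at most $\mathcal W_2^2/(2\sigma_0^2)$. By the chain rule, the law of $(V,Y,B^*)$ thus has divergence at most $K\Delta$ from the Gaussian-model law of $(V,Y,A^\circ+\sigma_0N_0')$. The same bound holds for the conditional law of $V$ given $(Y,B^*)$. The reference conditional law is isotropic Gaussian with a linear mean, so
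\begin{equation}
\lmse(V|Y,B^*)\le e^{K\Delta}\,\EP(V|Y,B^*). \label{near}
\end{equation}

Let $\bar Y=\E[Y|B^*,T]$. By \eqref{near} and the symmetry of partial correlation,
\[
\frac{k(B_\tau)}{k(V)}\le e^{2I(V;Y|B^*,T)}\le e^{K\Delta}\frac{\lmse(V|B^*,\bar Y)}{\lmse(V|Y,B^*,\bar Y)}=e^{K\Delta}\frac{m(B_\tau)}{\lmse(Y|V,B^*,\bar Y)} .
\]
Put $\ell=\lmse(Z|X_+,B^*,\bar Y)\le1$ and $\ell'=\ell/(1+p_0\ell)=\lmse(Y|X_+,W,B^*,\bar Y)$. Since $V$ lies in the span of $(X_+,W)$, the last display gives $\ell'\le k(V)\,r\,e^{K\Delta}$. By \eqref{leak},
\[
I(W;Z|X,T)\le h(W|X,T,B^*)-h(W-Z)+K\Delta\le C(p_0\ell)+K\Delta=-\tfrac12\ln(1-p_0\ell')+K\Delta .
\]
Both $\ell'$ and $k(V)$ lie in $[0,1/(1+p_0)]$. On this interval $-\ln(1-p_0z)$ is increasing and Lipschitz in $z$. Since $\Delta$ is bounded, it follows that
\[
I(W;Z|X,T)\le-\tfrac12\ln\big(1-p_0k(V)\big)+Kk(V)(r-1)+K\Delta .
\]
Finally, $\EP(Z|X,W,T)=k(V)$, so $I(Y;T|X)=-\frac12\ln k(V)-I(W;Z|X,T)$. This proves the lemma.
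\end{IEEEproof}

\subsection{Calculating the Gap}

We first reduce a code to the setting of Section \ref{defs}. Assume $S_1\le S_2$, take a restricted code, and let $T$ be the sequence received by node 2. The inputs are independent, and $X-Y-T$ holds because the relay input is a function of $Y$. The output of node 1 is a stochastically degraded version of $T$. By Fano's inequality,
\[
R_1\le I_1+o(1),\qquad R_2\le I_2+o(1),\qquad\text{where }I_1=I(X_1;T|X_2),\quad I_2=I(X_2;T|X_1).
\]
The downlink gives
\begin{equation}
I_1+I(Y;T|X)=I(Y;T|X_2)\le I(Y;T)\le C(S_2). \label{link}
\end{equation}
Subtract the means of the inputs. Then append one coordinate, ignored by $T$, in which each input is an independent symmetric sign, scaled to make the power exactly $P_i$. This multiplies the normalized informations by $n/(n+1)$ and preserves \eqref{link}. It is therefore enough to bound $I_1$ and $I_2$ in the setting of Section \ref{defs}, subject to \eqref{link}.

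\begin{thm}\label{exact}
Let $P_1,P_2>0$ satisfy \eqref{asym}, and let $M\ge1$. There is a finite $S_0=S_0(P_1,P_2,M)$ such that the following holds whenever $S_2\ge S_0$ and \eqref{down} is satisfied. The pair
\[
R_i^*=C\Big(\frac{P_i}{1+D}\Big),\qquad D=\frac{1+P_1}{S_2},
\]
belongs to the restricted capacity region, and maximizes $R_1+\lambda R_2$ over it for every $\lambda\in[1/M,M]$. In particular, $C_\Sigma^{\rm r}=R_1^*+R_2^*$.
\end{thm}

\begin{IEEEproof}
By \eqref{down}, $R_i^*+C(1/D)=C((1+P_i)/D)\le C(S_{3-i})$. Achievability follows from \eqref{cf}.

For the converse, take $p_1,s,p_0$ as in \eqref{margin} and \eqref{p0}. Write $\Delta_i=\Delta_i(s)$ and $\Delta=\Delta(s)$. Put $\epsilon=1/(4M(1+M))$. Fix $\eta$ small enough for the uses of Lemmas \ref{rate} and \ref{cost} below. All constants are now fixed, and we take $D$ small in terms of them.

Define $d^*\in(0,\infty]$ by $1/k(V_{p_0})=1+p_0+1/d^*$, and put $d=\min(d^*,D)$. Since $k(V_p)=\EP(Z|X,T,\sqrt pZ+N)$, the function $1/k(V_p)-p$ is nondecreasing by \eqref{ode}. Hence \eqref{res} holds for both $p_0$ and $p_1$.

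Apply Lemma \ref{rate} to each user with $p=p_0$, and to user 1 with $p=p_1$. The required matrices are $s$-good because $p_0\ge p_1$ and by \eqref{p0}. For small $D$ we also have $(1+d)^2(1+1/p_0)\le s$. Using $C(P_i/(1+d))\le R_i^*+(D-d)/2$, we get
\begin{align}
I_i&\le R_i^*+\tfrac12(D-d)-\Delta_i+\epsilon\Delta,\qquad i=1,2, \label{A}\\
I_1&\le R_1^*+\tfrac12(D-d)+\epsilon\Delta-cd(r-1). \label{Bb}
\end{align}
Here $r=r(B_\tau)$ comes from the application with $p=p_1$.

\emph{Case I: $d=D$.} By \eqref{A},
\[
I_1+\lambda I_2\le R_1^*+\lambda R_2^*-\Delta/M+(1+M)\epsilon\Delta\le R_1^*+\lambda R_2^*.
\]

\emph{Case II: $d<D$.} Now $d=d^*$ and $k(V_{p_0})\le d$. Lemma \ref{cost} gives $I(Y;T|X)\ge C(1/d)-Kd(r-1)-K\Delta$. We have $C(S_2)=R_1^*+C(1/D)$, and $C(1/d)-C(1/D)\ge(D-d)/(4D)$ for $D\le1$. So \eqref{link} yields
\begin{equation}
I_1\le R_1^*-\frac{D-d}{4D}+Kd(r-1)+K\Delta. \label{Cc}
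\end{equation}
Let $t=2(1+M)D$. Combine the three bounds \eqref{A}, \eqref{Bb} and \eqref{Cc} on $I_1$ with weights $\frac12$, $\frac12-t$ and $t$. Add $\lambda$ times the bound \eqref{A} on $I_2$. The coefficient of $D-d$ is at most $(1+M)/2-t/(4D)=0$. Therefore
\[
I_1+\lambda I_2\le R_1^*+\lambda R_2^*-\Big(\frac1{4M}-Kt\Big)\Delta-\big((\tfrac12-t)c-Kt\big)\,d\,(r-1).
\]
Both coefficients in parentheses are positive for small $D$. This completes the proof.
\end{IEEEproof}

Without \eqref{asym}, Lemma \ref{rate} still gives a first-order bound.

\begin{thm}\label{first}
Fix any $P_1\ge P_2>0$. Let $S_1=S_2=S\to\infty$ and $D=(1+P_1)/S$. Put $\theta_i=1-1/(1+P_i+P_i^2)$. Then
\[
\frac D2\big(\theta_1\rho_1+\theta_2\rho_2-o(1)\big)\le C(P_1)+C(P_2)-C_\Sigma^{\rm r}\le\frac D2(\rho_1+\rho_2).
\]
\end{thm}

\begin{IEEEproof}
The right inequality follows from \eqref{cf}, since $C(P_i/(1+D))\ge C(P_i)-\rho_iD/2$.

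For the left inequality we may assume $I_1+I_2\ge C(P_1)+C(P_2)-D$, as otherwise the required bound holds. Since $I_i\le C(P_i)-\Delta_i(1)$, we get $\Delta(s)\le D$ for all $s\ge1$, and $I_1\ge C(P_1)-D$. By \eqref{link}, $e^{2I(Y;T|X)}\le(1+o(1))/D$. Since $I(Y;T|V_p)\le I(Y;T|X)$,
\[
1/k(V_p)=(1+p)\,e^{2I(Y;T|V_p)}\le(1+p)(1+o(1))/D .
\]
For user $i$, fix $p>1/(P_i(1+P_i))$ and $\epsilon>0$. By Lemma \ref{good}, Lemma \ref{rate} applies with $d=(1-o(1))D/(1+p)$. It gives
\[
I_i\le C(P_i)-\frac{\rho_iD}{2(1+p)}+\epsilon D+o(D),
\]
uniformly over codes. Let $\epsilon\downarrow0$ and $p\downarrow1/(P_i(1+P_i))$, so that $1/(1+p)\to\theta_i$.
\end{IEEEproof}

\begin{cor}\label{sep}
Fix $P_1\ge P_2>0$. Let $S_1=S_2=S\to\infty$ and $D=(1+P_1)/S$. Then
\begin{equation}
C(P_1)+C(P_2)-C_\Sigma\le\frac D2(\rho_1+\rho_2)-\frac{\rho_1^2}{4(\rho_1+\rho_2)S}+O(S^{-2}). \label{gain}
\end{equation}
If \eqref{asym} holds, or if $P_1=P_2\ge8$, then $C_\Sigma>C_\Sigma^{\rm r}$ for all sufficiently large $S$.
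\end{cor}

\begin{IEEEproof}
For fixed $\kappa$, the condition of Theorem \ref{adapt} is met by a quantization variance $D+O(S^{-2})$. The resulting sum rate falls short of $C(P_1)+C(P_2)$ by
\[
\frac D2\Big[(\rho_1+\rho_2)\Big(1+\frac{\kappa^2}2\Big)-\frac{\kappa\rho_1}{\sqrt{1+P_1}}\Big]+O(S^{-2}).
\]
The choice $\kappa=\rho_1/((\rho_1+\rho_2)\sqrt{1+P_1})$ gives \eqref{gain}.

Under \eqref{asym}, Theorem \ref{exact} shows that the restricted gap is $\frac D2(\rho_1+\rho_2)+O(S^{-2})$, which is larger. Now let $P_1=P_2=P$. The right side of \eqref{gain} is $\frac PS\big(1-\frac1{8(1+P)}+o(1)\big)$. By Theorem \ref{first}, the restricted gap is at least $\frac PS\big(1-\frac1{1+P+P^2}-o(1)\big)$. For $P\ge8$ we have $1+P+P^2>8(1+P)$.
\end{IEEEproof}

\section{Discussion and Numerical Result}

Fix the uplink SNRs and let the relay power grow. The lattice region of \cite{GB} eventually stops changing and stays a positive distance from the cut-set bound, while the rates \eqref{cf} approach that bound. One might expect a combination of the two, in which the relay decodes part of the sum and compresses the rest, to do better than either. Theorem \ref{exact} shows that, under its hypotheses, no such combination with restricted encoders improves the sum rate of plain compression.

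Table \ref{tab} evaluates the bounds for equal downlinks. The first two rows satisfy \eqref{asym}. In the first three rows adaptation strictly increases the sum capacity. In the last row our bounds do not decide this.

\begin{table}[h]
\centering
\caption{Limiting bounds on $S\times$(gap in nats from the cut-set sum rate) as $S\to\infty$}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
$(P_1,P_2)$&Restricted encoders&Adaptive encoders\\\hline
$(4,1)$&exactly $3.25$&at most $3.127$\\\hline
$(9,3)$&exactly $8.25$&at most $8.128$\\\hline
$(9,9)$&between $8.901$ and $9$&at most $8.888$\\\hline
$(1,1)$&between $0.666$ and $1$&at most $0.938$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

We found the restricted sum capacity of the GTRC for uplinks satisfying \eqref{asym} and for sufficiently strong downlinks satisfying \eqref{down}. It is attained by compress-and-forward. We also gave an adaptive scheme that exceeds the restricted sum capacity for equal and sufficiently strong downlinks, when \eqref{asym} holds or $P_1=P_2\ge8$. We leave open the smallest valid threshold, the exact restricted sum capacity for equal uplinks, and the adaptive capacity.

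\end{document}
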